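# A Short Proof of the Cofiniteness Theorem for Conservative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Stephan and Ye showed that if a conservative learner for an indexed family can be synthesized for every hypothesis space, then all languages of the family are cofinite and a recursive function bounds their non-elements. This note gives a short proof, in which the bound is the time one learner takes to name the language. It also gives complete proofs of the version for prescribed learning and of the two converses. The same method yields the corresponding restrictions on monotonic, strong-monotonic and finite learning.

## 1 Introduction

In Gold's model [2], a learner reads the elements of an unknown language and must eventually settle on an index for it. Angluin [1] studied this model for indexed families and introduced conservative learners, which give up a conjecture only when the data refute it. Lange and Zeugmann [6] investigated how learning under such constraints depends on the hypothesis space. Jain, Stephan and Ye [3, 4] asked what remains learnable when that space is imposed from outside.

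We take the main theorem of [3] to be their answer for conservative learning. It consists of their Theorem 8 for uniform learning, its companion Theorem 9 for prescribed learning, and the resulting characterization. These are Theorems 4, 5 and 7 below.

The proof of the uniform case in [3] builds infinitely many hypothesis spaces from a simple set. For each of the corresponding learners it searches for a conjecture satisfying one of three conditions. It then uses simplicity to show that a second search, over the learners, terminates. The proof below uses one space and one learner for each language, and needs neither the simple set nor the case distinction. The space stays a padded copy of the class until the learner names the language. So the learner has to name it, and the waiting time is the bound. For the prescribed case the gain is smaller: one direct argument gives both cofiniteness and the bound, whose construction is omitted in [3]. The proofs of the converses are also omitted there.

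Several ingredients come from [3], including the idea of adding a final segment of the natural numbers to a conjecture. That paper also uses the recursion theorem to spoil conjectures in other results, the closest being its Theorem 11(b). Here that device is used with a parameter, to compute a bound. The counting in Theorem 5 goes back to Post [7] and also occurs in [3, Theorems 9 and 20], and the finite inclusion test is from [3, Theorem 8]. No result of [3] is assumed.

Section 2 proves the main theorem. Section 3, which is not needed for it, treats monotonic and finite learning.

We now fix notation. Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial recursive functions, with several arguments coded as one. Intervals are intervals of $\mathbb N$, and "almost all" means all but finitely many. An *indexed family* is a sequence of subsets of $\mathbb N$ with uniformly decidable membership. We use Kleene's recursion theorem with a parameter [8, Chapter 11]: for every partial recursive $\psi$ there is a recursive function $d$ such that $\varphi_{d(a)}(i,x)=\psi(d(a),a,i,x)$ for all $a,i,x$.

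**Definition 1.** A *text* for $L$ is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$ in which exactly the numbers of $L$ occur. Its prefix of length $t$ is $T[t]$. A *learner* is a recursive map from finite sequences to $\mathbb N\cup\{?\}$, taken to be total as in [3]. Its numerical outputs are its *conjectures*.

A *hypothesis space* for a class $\mathcal L$ is an indexed family $H_0,H_1,\ldots$ in which every member of $\mathcal L$ occurs. A learner *learns* $\mathcal L$ in this space if, on every text for every $L\in\mathcal L$, its outputs are eventually equal to one index $i$ with $H_i=L$. The learner is

- *conservative* [1] if, whenever it conjectures $i$ and later $j$ with $H_j\ne H_i$, it has by then read a number outside $H_i$;
- *strong-monotonic* [5] if $H_i\subseteq H_j$ whenever it conjectures $i$ and later $j$;
- *monotonic* [5] if $L\cap H_i\subseteq H_j$ whenever it conjectures $i$ and later $j$ on a text for $L\in\mathcal L$;
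- *finite* [2] if it makes at most one distinct conjecture on each text.

**Definition 2.** Let $I$ be one of these four properties. The class $\mathcal L$ is *prescribed $I$ learnable* if it has an $I$ learner in each of its hypothesis spaces. It is *uniformly $I$ learnable* if there is a recursive enumeration $M_0,M_1,\ldots$ of partial recursive functions such that, whenever $\varphi_d(i,x)$ decides "$x\in H_i$" for a hypothesis space of $\mathcal L$, the function $M_d$ is an $I$ learner for $\mathcal L$ in that space. It is *exactly $I$ learnable* if it has an $I$ learner with its own given indexing as hypothesis space.

**Remark 3.** Suppose that a conservative learner for $\mathcal L$ conjectures $i$ on a text for $L\in\mathcal L$, and that $L\subseteq H_i$. Then $H_i=L$. Indeed, no datum refutes $H_i$, so the final, correct conjecture describes the same set. The conclusion also holds for a strong-monotonic learner, because the set described by its final conjecture contains $H_i$.

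Following the standing convention of [3], the class to be learnt is an indexed family $\mathcal L=\{L_a:a\in A\}$ listed without repetitions, where $A$ is $\mathbb N$ or a nonempty finite initial segment of it. Let $T_a$ be the text for $L_a$ whose entry at position $x$ is $x$ if $x\in L_a$ and $\#$ otherwise. To *run* a machine on $T_a$ is to compute its values on $T_a[0],T_a[1],\ldots$ in turn. Fix a recursive bijection $\langle\cdot,\cdot\rangle:A\times\mathbb N\to\mathbb N$. The indices $\langle a,j\rangle$ with $j\in\mathbb N$ form *column $a$*.

## 2 Conservative Learning

We begin with uniform learning.

**Theorem 4** ([3, Theorem 8]). *If $\mathcal L$ is uniformly conservatively learnable, then there is a recursive function $r$ with $[r(a),\infty)\subseteq L_a$ for all $a\in A$. In particular, every $L_a$ is cofinite.*

**Proof.** Let $M_0,M_1,\ldots$ witness uniform learnability. Given $d$ and $a$, let $t$ be the least number such that $M_d$, run for $t$ steps on $T_a$, outputs some $\langle a,j\rangle$ with $j<t$. Let $t=\infty$ if there is no such number. For all $b\in A$ and $j\in\mathbb N$ put
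$$H_{\langle b,j\rangle}=L_b\cup\{x: j<t\le x\}.$$
Membership of $x$ is decidable, uniformly in $d$ and $a$, by running $M_d$ for $x$ steps. Whether $t$ is finite or not, $H_{\langle b,j\rangle}=L_b$ for all large $j$. So this is a hypothesis space for $\mathcal L$. By the recursion theorem, choose $d$ recursively in $a$ so that $\varphi_d$ decides this very space. Then $M_d$ learns $\mathcal L$ conservatively in it.

If $t$ were infinite, all indices of $L_a$ would lie in column $a$, and $M_d$ would output none of them on $T_a$. Hence $t$ is finite, and $r(a)=t$ can be computed by waiting for it. On $T_a$, the learner conjectures an index of $L_a\cup[t,\infty)$. By Remark 3, this set equals $L_a$. ∎

In prescribed learning the space is fixed before the learner. We therefore let each of the first $a+1$ programs alter one index of column $a$.

**Theorem 5** ([3, Theorem 9]). *If $\mathcal L$ is prescribed conservatively learnable, then almost every $L_a$ is cofinite, and there is a recursive function $r$ with $[r(a),\infty)\subseteq L_a$ whenever $L_a$ is cofinite.*

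**Proof.** Say that $\langle a,j\rangle$ is *marked by time $x$* if, for some $e\le a$, the computation $\varphi_e(a)$ halts within $x$ steps with value $j$. Put
$$H_{\langle a,j\rangle}=L_a\cup\{x:\langle a,j\rangle\text{ is marked by time }x\}.$$
At most $a+1$ indices of column $a$ are ever marked, so this is a hypothesis space for $\mathcal L$. Let $M$ learn $\mathcal L$ conservatively in it. Choose $e$ such that $\langle a,\varphi_e(a)\rangle$ is the first index of column $a$ that $M$ outputs on $T_a$, with $\varphi_e(a)$ undefined if there is none.

Let $a\ge e$. On $T_a$, the learner outputs a marked index $i$ with $L_a\subseteq H_i$. If $\varphi_e(a)$ is defined, take $i=\langle a,\varphi_e(a)\rangle$. Otherwise take its final conjecture $i=\langle b,j\rangle$. This has $b\ne a$, and it is marked because $H_i=L_a\ne L_b$.

We can therefore find, by an effective search, a conjecture $i$ of $M$ on $T_a$ and a number $t$ such that $i$ is marked by time $t$ and $L_a\cap[0,t)\subseteq H_i$. Let $r(a)=t$. Then $L_a\cup[t,\infty)\subseteq H_i$, and $H_i=L_a$ by Remark 3. For the finitely many $a<e$, let $r(a)$ be a suitable bound if $L_a$ is cofinite and $0$ otherwise. ∎

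**Remark 6.** With one more parameter, this second argument also proves Theorem 4, without the recursion theorem. Define the space $H^n$ as above, but mark with the values $\varphi_e(a,n)$ for $e\le a+n$. Uniform learnability gives a conservative learner in $H^n$ effectively in $n$. So there is a single $e$ such that $\langle a,\varphi_e(a,n)\rangle$ is that learner's first conjecture in column $a$ on $T_a$, whenever one exists. Take $n=e$. Then $e\le a+n$ for every $a$, and the search defines the bound $r(a)$ for all $a\in A$.

For exactly conservatively learnable classes, these necessary conditions are also sufficient.

**Theorem 7** ([3, after Theorem 9]). *Let $\mathcal L$ be exactly conservatively learnable.*

(a) *$\mathcal L$ is uniformly conservatively learnable iff some recursive $r$ satisfies $[r(a),\infty)\subseteq L_a$ for all $a\in A$.*

(b) *$\mathcal L$ is prescribed conservatively learnable iff some recursive $r$ satisfies $[r(a),\infty)\subseteq L_a$ for almost all $a\in A$.*

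**Proof.** Necessity follows from Theorems 4 and 5. For sufficiency, let $N$ be an exact conservative learner and let $H_0,H_1,\ldots$ be a hypothesis space for $\mathcal L$. Let $h(a,t)$ be the least $i$ such that $H_i$ and $L_a$ agree below $r(a)+t$. For the finitely many exceptional $a$ in (b), let $h(a,t)$ instead be a fixed index of $L_a$. Then $h$ is recursive and $H_{h(a,t)}\subseteq L_a$. For each $a$, equality holds for all large $t$.

On input $T[t]$, the new learner $M$ repeats its previous output if that is an index whose set contains all numbers read. Otherwise it *updates*: it outputs $h(N(T[t]),t)$, or $?$ if $N(T[t])=?$. This learner is conservative by construction.

Let $T$ be a text for $L_a$. If $M$ makes a correct conjecture on $T$, it keeps it forever. Suppose it never does. Each set conjectured by $M$ is contained in one conjectured by $N$, so by Remark 3 it is not a proper superset of $L_a$. It thus omits an element of $L_a$ and is eventually refuted. Hence $M$ updates infinitely often. But $N$ converges to $a$, so every sufficiently late update is correct, a contradiction.

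In case (a) there are no exceptional $a$, so a program for $M$ is obtained effectively from a decision procedure for the space. ∎

## 3 Monotonic Learning

As in [3, Theorem 19], we now alter a learner's first two conjectures in a column. We give them pairwise disjoint tails, so that any two altered indices in a column conflict. This replaces the two auxiliary r.e. sets and the pigeonhole argument of [3, Theorem 20], and one proof covers both cases.

**Theorem 8** ([3, Theorems 19 and 20]). *If $\mathcal L$ is uniformly monotonically learnable, then every $L_a$ is finite. If $\mathcal L$ is prescribed monotonically learnable, then almost every $L_a$ is finite.*

**Proof.** We first build an indexed family of pairwise disjoint sets $X_0,X_1,\ldots$, each having infinite intersection with every infinite $L_a$. List the triples $(a,j,k)\in A\times\mathbb N^2$ effectively. For $x=0,1,\ldots$, take the first unserved triple $(a,j,k)$ with $x\in L_a$ among the first $x$ triples, if there is one. Put $x$ into $X_j$ and declare the triple served. Each triple uses at most one $x$, so every triple with $L_a$ infinite is eventually served.

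Next we assign finitely many machines to each column $a$. In the prescribed case, these are the first $a+1$ machines in an effective list of all partial recursive maps from finite sequences to $\mathbb N\cup\{?\}$. In the uniform case, every column is assigned the single machine $M_d$ of Definition 2, where $d$ is a parameter. Mark $\langle a,j\rangle$ by time $x$ if some machine assigned to column $a$, run for $x$ steps on $T_a$, outputs it as one of its first two distinct indices from that column. Put
$$H_{\langle a,j\rangle}(x)=\begin{cases}X_j(x),&\text{if }\langle a,j\rangle\text{ is marked by time }x;\\ L_a(x),&\text{otherwise.}\end{cases}$$
Each column has finitely many marked indices, so this is a hypothesis space for $\mathcal L$. In the uniform case, choose $d$ by the recursion theorem so that $\varphi_d$ decides it. We obtain a monotonic learner $M$ for $\mathcal L$ in this space. It is assigned to all columns in the uniform case, and to almost all in the prescribed case.

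Suppose that $M$ is assigned to column $a$ and that $L_a$ is infinite. A marked index describes a finite variant of some $X_j$. This is not $L_a$, because $L_a\cap X_{j+1}$ is infinite. So the final conjecture of $M$ on $T_a$ is an unmarked index of column $a$. Before reaching it, $M$ must output two distinct marked indices, first $\langle a,j\rangle$ and then $\langle a,k\rangle$. Almost every element of the infinite set $L_a\cap X_j$ lies in $H_{\langle a,j\rangle}$ and outside $H_{\langle a,k\rangle}$. This contradicts monotonicity. ∎

The impossibility statements of [3, Theorems 6 and 17], proved there by four further constructions, now follow directly.

**Corollary 9.** *$\mathcal L$ is neither uniformly strong-monotonically learnable nor uniformly finitely learnable. If $\mathcal L$ is prescribed strong-monotonically learnable or prescribed finitely learnable, then $\mathcal L$ is a finite class.*

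**Proof.** Finite learners are strong-monotonic, and strong-monotonic learners are monotonic. The proofs of Theorems 4 and 5 use conservativeness only through Remark 3, so they apply to strong-monotonic learners. Together with Theorem 8, they show that every $L_a$ in the uniform case, and almost every $L_a$ in the prescribed case, is both cofinite and finite. No subset of $\mathbb N$ is both. ∎
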